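\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Capital Needed for Financial Market Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines how much capital a controller needs to suppress manipulation in a linear price-impact market with momentum traders, bounded i.i.d.\ noise orders, and a long-lived speculator of unrestricted size. The controller announces a deterministic, possibly nonlinear, feedback rule for $N$ periods. On every path whose price changes respect a fixed, sufficiently wide limit, it must close its position and lose at most $C$. Let $V$ bound the speculator's expected profit. Under a generic nondegeneracy condition, there is a threshold. If long-run market depth, net of momentum demand, is less than half of immediate depth, then $C+V$ must grow at least linearly in $N$. If it is more than half, then the efficient pairs with $C$ and $V$ large are, to first order, the Bachelier prices of a call and a put with a common strike and an explicit volatility $\kappa\sqrt N$. A delta hedge attains them. When $\kappa>0$, holding the profit to $\log N$ takes capital $(1+o(1))\kappa\sqrt{N\log N}$, and removing it altogether takes capital at least proportional to $N$.
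\end{abstract}

\noindent\textit{Journal of Economic Literature} Classification Numbers: G12, G18, D49

\section{Introduction}

This study asks what it costs to protect a market from manipulation. Ohashi (2022) shows that a controller, such as a central bank, can stop speculators from exploiting momentum traders merely by placing market orders. His control works whenever the permanent impact $\lambda$ and the immediate impact $\mu$ satisfy $\lambda\le2\mu$, however strong the momentum coefficient $\beta$ is. His market is deterministic, his speculators live for two periods, and his controller can absorb any loss. He leaves noise, long-lived speculators, and budget constraints open, and he stresses the question of whether the necessary budget is bounded.

I treat the three issues together. The market runs for $N$ periods and receives bounded i.i.d.\ noise orders. The controller announces an arbitrary deterministic rule that maps past prices to orders. A speculator who knows the rule then makes a round trip of any size and length. The rule is \textit{financed by capital $C$} if the controller closes its position and loses at most $C$ on every path whose price changes stay within a fixed limit. No budget is imposed on other paths. A pair $(C,V)$ is \textit{attainable} if some such rule holds the speculator's expected profit to $V$.

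The results cover a general class of linear markets (Theorem \ref{main}). For Ohashi's market they read as follows, provided that $\lambda<2\mu$, the limit is wide enough, and $\beta>0$ avoids a countable set.

First, a budget makes the strength of momentum decisive. If
\[
\lambda>\frac{2\mu}{1+2\beta\mu},
\]
then $C+V$ grows at least linearly in $N$ under every control. If the inequality is reversed, then $C$ and $V$ can both be of order $\sqrt N$.

Second, in the latter case I find the whole trade-off. For large $N$, $C$, and $V$, the boundary of the attainable set is, to first order,
\begin{equation}\label{frontier}
C=\E(\kappa\sqrt N\,\mathcal N-K)^+,\qquad V=\E(K-\kappa\sqrt N\,\mathcal N)^+,\qquad K\in\mathbb R,
\end{equation}
where $\mathcal N$ is standard normal and $\kappa>0$ is explicit. The controller's capital is the price of a call, and the profit it concedes is the price of the put with the same strike. The constant $\kappa$ does not depend on the price limit, and it depends on the noise only through its variance.

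Third, Ohashi's budget question has a negative answer in this environment, even below the threshold. Complete prevention needs capital at least proportional to $N$. Tolerating a total profit of only $\log N$ lowers the requirement to $(1+o(1))\kappa\sqrt{N\log N}$.

Profitable trading against backward-looking traders goes back to Hart (1977), De Long et al.\ (1990), and Jarrow (1992). Huberman and Stanzl (2004), Gatheral (2010), and, recently, Lee (2026) ask which impact models exclude manipulation without a controller. Neuman and Schied (2018) solve a game between a speculator and a central bank that must defend a peg, and Neuman et al.\ (2020) minimize the inventory accumulated in such a defense. I know of no earlier characterization of the trade-off between a controller's losses and a manipulator's profit.

The shape of curve (\ref{frontier}) is known in another problem. It is the limit of the frontier of regrets to two experts (Koolen, 2013), a subject that starts with Cover (1965); see also Even-Dar et al.\ (2008), Kapralov and Panigrahy (2011), and Andoni and Panigrahy (2013). DeMarzo et al.\ (2006) connect regret with option prices. My control borrows from this literature and from hedging on a realized-variance clock (Bick, 1995). Those results do not yield the present ones. The adversary in a prediction problem chooses outcomes freely, whereas the speculator cannot choose the noise, pays for moving prices, and must unwind every trade. These restrictions produce the threshold and the constant $\kappa$, and they require new lower bounds.

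\section{The Model}\label{model}

There is one security, traded in periods $n=1,\dots,N$ at prices $p_n$. Let $r_n=p_n-p_{n-1}$. The speculator, the controller, and the noise traders submit orders $y_n$, $u_n$, and $\eta_n$. Their cumulative positions are $X_n$, $I_n$, and $Z_n$. Orders, positions, and price changes with index $n\le0$ are zero.

With noise added, Ohashi's market is
\begin{equation}\label{ohashi}
p_n=p_0+\lambda\sum_{k<n}q_k+\mu q_n,\qquad q_n=y_n+u_n+\eta_n+\beta r_{n-1}.
\end{equation}
Put $\rho=1-\lambda/\mu$. The cumulative order $Q_n=X_n+I_n+Z_n+\beta(p_{n-1}-p_0)$ satisfies $Q_n=\rho Q_{n-1}+(p_n-p_0)/\mu$. Hence Eq.\,(\ref{ohashi}) is equivalent to
\begin{equation}\label{clear}
X_n+I_n+Z_n=\sum_{k\ge0}s_kr_{n-k},
\end{equation}
with $s_0=1/\mu$ and $s_k=(1-\rho^{k+1})/\lambda-\beta$ for $k\ge1$.

I take Eq.\,(\ref{clear}) with a general sequence $(s_k)$ as the model. This allows, for example, momentum traders who use many lags. The number $s_k$ is the quantity that the rest of the market has supplied $k$ periods after a lasting unit rise in price. I call $s_0$ the \textit{immediate depth} and $s_\infty=\lim s_k$ the \textit{long-run depth}, and I write $\mu=1/s_0$. A constant $B$ is the price limit.

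\begin{assumption}\label{A}\leavevmode
\begin{enumerate}
\item The $\eta_n$ are i.i.d., with $|\eta_n|\le1$, mean zero, and variance $\sigma^2>0$.
\item $s_0>0$ and $\sum_k|s_k-s_\infty|<\infty$.
\item $s_\infty\ne0$, and $s_k\ne0$ for every $k$.
\item $B>\mu+\bar\nu$, where $\bar\nu=\sup_{k\ge1}|(1-\mu s_k)/s_{k-1}|<\infty$.
\end{enumerate}
\end{assumption}

Assumption \ref{A} is maintained throughout. In market (\ref{ohashi}), part 2 holds when $0<\lambda<2\mu$, and then $s_\infty=1/\lambda-\beta$. Part 3 excludes only $\beta\lambda=1$ and $\beta\lambda=1-\rho^k$ for $k\ge2$. I call the market \textit{deep} if $s_\infty>s_0/2$ and \textit{shallow} if $s_\infty<s_0/2$.

\subsection{Definitions of the game}

A \textit{control} specifies each $I_n$ as a locally bounded Borel function of $(r_1,\dots,r_{n-1})$. A process is \textit{predictable} if its $n$th term is a Borel function of $(\eta_1,\dots,\eta_{n-1})$. A \textit{strategy} is a bounded predictable process $X$ with $X_N=0$. There is no bound common to all strategies. The speculator can recover past noise from Eq.\,(\ref{clear}), because the control is public.

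A control and a strategy determine the prices recursively. The gains of the two players are
\[
\Pi=\sum_{n=1}^{N-1}X_nr_{n+1},\qquad W=\sum_{n=1}^{N-1}I_nr_{n+1}.
\]
For a player who ends with no position, the gain is the net cash received. Note that $W$ is a function of the price path alone. A path is \textit{normal} if $|r_n|\le B$ for all $n$.

\begin{definition}
A control is \textup{financed by $C$} if $I_N=0$ and $W\ge-C$ on every normal path. A pair $(C,V)\in[0,\infty)^2$ is \textup{attainable} if some control financed by $C$ gives $\E\Pi\le V$ for every strategy.
\end{definition}

A normal history can be continued with constant prices, so the loss is at most $C$ at every intermediate date as well. Some limit $B$ is unavoidable, since any nonzero position loses arbitrarily much on some price path. One can read $B$ as the stress scenario against which capital is held. One can also read it as a limit that the speculator is forbidden to breach. The results are the same, because my upper bounds cover all strategies and my lower bounds use only strategies that produce normal paths.

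\section{The Results without Budget Constraints}

This section considers a deep market and constructs a control that prevents manipulation when the budget is ignored.

\subsection{The benchmark control}

Let $\nu=1/s_\infty-\mu$. The market is deep exactly when $|\nu|<\mu$. Put $\gamma=(\mu-\nu)/2>0$. From the prices, the controller can compute numbers $e_n$ and $A_n$ by
\begin{equation}\label{e}
r_n=\mu e_n+\nu e_{n-1},\qquad A_n=\sum_{k\ge1}h_ke_{n-k},\qquad h_k=\mu s_k+\nu s_{k-1}-1,
\end{equation}
where $e_n=0$ for $n\le0$. Since $(\mu+\nu)s_\infty=1$, we have $\|h\|:=\sum_{k\ge1}|h_k|<\infty$. Equation (\ref{clear}) becomes
\begin{equation}\label{clear2}
X_n+I_n+Z_n=\sum_{k\le n}e_k+A_n.
\end{equation}
I call $I=A$ the \textit{benchmark control}.

\begin{lemma}\label{account}
In a deep market, take any control and any strategy. Put $Y_n=X_n+I_n-A_n$, $d_n=Y_n-Y_{n-1}$, and $D=\sum_{n=1}^Nd_n^2$. Then $e_n=\eta_n+d_n$ and
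\[
\E\Pi=\E\Big[\sum_{n=1}^{N-1}(A_n-I_n)r_{n+1}-\gamma D+\frac{\mu+\nu}{2}Y_N^2-\nu Y_Nd_N\Big].
\]
\end{lemma}

\begin{proof}
Differencing Eq.\,(\ref{clear2}) gives $e_n=\eta_n+d_n$. We have $X_n=(A_n-I_n)+Y_n$. Since $Y$ is predictable, $\E[Y_nr_{n+1}]=\E[Y_n(\mu d_{n+1}+\nu d_n)]$. The claim follows from
\[
2\sum_{n=1}^{N-1}Y_nd_{n+1}=Y_N^2-D,\qquad
2\sum_{n=1}^{N-1}Y_nd_n=Y_N^2-2Y_Nd_N+D.
\]
\end{proof}

For $I=A$ we have $Y=X$ and $Y_N=0$, which gives the next result.

\begin{proposition}\label{bench}
In a deep market, the benchmark control gives $\E\Pi=-\gamma\,\E\sum_ny_n^2\le0$ for every strategy.
\end{proposition}

\subsection{The risk of the benchmark control}

The benchmark control gains $g_n=A_nr_{n+1}$ on the position held after period $n$. With $h_0=0$, define
\begin{equation}\label{kappa}
\alpha_k=\mu h_{k-1}+\nu h_k,\qquad \kappa=\sigma^2\Big(\sum_{k\ge1}\alpha_k^2\Big)^{1/2}.
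\end{equation}
If $e=\eta$, as happens when the speculator abstains, then
\begin{equation}\label{clockmean}
\E[g_n^2+2g_ng_{n-1}]=\sigma^2\,\E[(\mu^2+\nu^2)A_n^2+2\mu\nu A_nA_{n-1}]\longrightarrow\kappa^2
\end{equation}
as $n\to\infty$. Thus $\kappa^2$ is the long-run variance per period of the benchmark's gain. It vanishes only if $h\equiv0$. In that case $A\equiv0$, and no intervention is needed.

In a deep market of the form (\ref{ohashi}), substitution gives $h_k=\beta\nu\mathbf 1_{\{k=1\}}-\beta(\mu+\nu)\rho^k$. Hence $\kappa>0$ whenever $\beta>0$. For the pricing rule of Kyle (1985), where $\lambda=\mu$, the market is deep exactly when $b:=\beta\lambda<1/2$, and then
\begin{equation}\label{kyle}
\|h\|=\frac{b^2}{1-b}<\frac12,\qquad \kappa=\lambda\sigma^2\,\frac{b^2\sqrt{b^2+(1-b)^2}}{(1-b)^2}.
\end{equation}

\section{The Results with Budget Constraints}

This section characterizes the attainable set. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $F(z)=\E(z+\mathcal N)^+=\varphi(z)+z\Phi(z)$. The ratio $F(z)/F(-z)$ increases from $0$ to $\infty$. Hence, for $C,V>0$, there are unique $\Sigma>0$ and $z\in\mathbb R$ with
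\begin{equation}\label{implied}
C=\Sigma F(z),\qquad V=\Sigma F(-z).
\end{equation}

\begin{definition}
The number $\Sigma=\Sigma(C,V)$ is the \textup{implied volatility} of $(C,V)$.
\end{definition}

Equation (\ref{implied}) says that $C$ and $V$ are the prices of a call and a put on $\Sigma\mathcal N$ with strike $V-C$. The function $\Sigma$ is continuous, symmetric, homogeneous of degree one, and strictly increasing in each argument. Substituting the formula for $F$ gives
\begin{equation}\label{tangent}
\Phi(z)V+\Phi(-z)C=\Sigma\varphi(z),\qquad \min\{C,V\}\le\Sigma\varphi(z).
\end{equation}

I begin with the controller. It holds a fraction $\theta_n$ of the benchmark position, chosen to replicate a call on the benchmark's gain. Given $(x_0,t_0)$, set $g_0=0$, $(x_{-1},t_{-1})=(x_0,t_0)$, and
\begin{equation}\label{delta}
x_n=x_{n-1}+g_n,\qquad t_n=t_{n-1}-g_n^2-2g_ng_{n-1},\qquad \theta_n=\Phi\Big(\frac{x_{n-2}}{\sqrt{t_{n-2}}}\Big).
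\end{equation}
The lag is necessary because $g_{n-1}$ is unknown when the order of period $n$ is placed. The cross term in the clock $t_n$ compensates for it. The Appendix completes the rule: it restarts if the clock runs low, it closes the position in period $N$, and it switches to the benchmark if the price limit is breached.

\begin{proposition}\label{upper}
Let the market be deep, with $\kappa>0$. For each $\eps>0$ there is $c$ such that the following holds for all large $N$ and all $C,V>0$. If $\Sigma(C,V)^2\ge(1+3\eps)\kappa^2N$, then $(C+c,V+c)$ is attained by a control of the form $I_n=\theta_nA_n$ with $\theta_n\in[0,1]$.
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{pfupper}.
\end{proof}

Suppose in addition that $\|h\|<1/2$. By Eq.\,(\ref{kyle}), this covers every deep market with Kyle's rule. Under such a control, Eq.\,(\ref{clear2}) gives $|e_n|\le|y_n|+1+2\|h\|\max_{k<n}|e_k|$. A speculator with $|y_n|\le\bar y$ therefore cannot breach a limit $B\ge2\mu(\bar y+1)/(1-2\|h\|)$, and against such a speculator the budget holds with certainty.

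I now turn to the speculator. By offsetting the controller's orders, the speculator can select the price process.

\begin{lemma}\label{implement}
Fix a control financed by $C$. Let $r$ be a process with normal paths such that $r_n-\mu\eta_n$ is predictable. Put $J_n=\sum_{k\ge0}s_kr_{n-k}-Z_n$, and suppose that $J_N=0$. Then some strategy produces $r$ and earns $\Pi=\sum_{n=1}^{N-1}J_nr_{n+1}-W$.
\end{lemma}

\begin{proof}
Since $\mu s_0=1$, the process $X_n=J_n-I_n(r_1,\dots,r_{n-1})$ is predictable. It is bounded, $X_N=0$, and $r$ is the unique solution of Eq.\,(\ref{clear}).
\end{proof}

In a deep market, the speculator adds a faint predictable component to prices and collects the benchmark's gain from it. The difficulty is that a controller could bet heavily on this component, at the speculator's expense. The speculator therefore varies its strength so that the likelihood ratio with respect to unpredictable prices never exceeds $1/\Phi(z)$. This caps the expected gain of every control financed by $C$ at once.

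\begin{proposition}\label{lower}
Let the market be deep, with $\kappa>0$. For each $\eps>0$ there is $\delta>0$ such that, for all large $N$, every attainable pair satisfies
\[
\Phi(z)V+\Phi(-z)C\ge(1-\eps)\kappa\sqrt N\,\varphi(z)\qquad\text{for all }|z|\le\delta\sqrt N.
\]
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{pflower}.
\end{proof}

In a shallow market, the speculator does much better. Moving the price along a typical random walk that returns to its starting point earns money in proportion to its length. Such a return has probability bounded away from zero, so a controller who bets on it can multiply its capital by only a bounded factor in expectation.

\begin{proposition}\label{shallow}
Let the market be shallow. There is $c>0$ such that, for all large $N$, every attainable pair satisfies $C+V\ge cN$.
\end{proposition}

\begin{proof}
The proof is in Appendix \ref{pfshallow}. It also applies when there is no noise.
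\end{proof}

These propositions give the main result.

\begin{theorem}\label{main}
Suppose that Assumption \ref{A} holds.
\begin{enumerate}
\item If $s_\infty<s_0/2$, there is $c>0$ such that $C+V\ge cN$ for every attainable pair and all large $N$.
\item If $s_\infty>s_0/2$ and $\kappa=0$, then $(0,0)$ is attainable.
\item If $s_\infty>s_0/2$ and $\kappa>0$, then for each $\eps>0$ there is $c_\eps$ such that, for all $N,C,V\ge c_\eps$,
\begin{align*}
\Sigma(C,V)\ge(1+\eps)\kappa\sqrt N&\ \Longrightarrow\ (C,V)\text{ is attainable},\\
\Sigma(C,V)<(1-\eps)\kappa\sqrt N&\ \Longrightarrow\ (C,V)\text{ is not attainable}.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Proposition \ref{shallow}. Part 2 is Proposition \ref{bench} with $A\equiv0$.

For the first implication of part 3, choose $\eps'\in(0,1)$ with $(1-\eps')^2(1+\eps)^2\ge1+3\eps'$. Apply Proposition \ref{upper}, with $\eps'$, to the pair $(1-\eps')(C,V)$. If $C,V\ge c/\eps'$, then $(C,V)$ is attainable.

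For the second, let $(C,V)$ be attainable with $C,V\ge1$, and take $z$ from Eq.\,(\ref{implied}). If $|z|\le\delta\sqrt N$, then Proposition \ref{lower} and Eq.\,(\ref{tangent}) give $\Sigma\ge(1-\eps)\kappa\sqrt N$. Otherwise Eq.\,(\ref{tangent}) gives $\Sigma\ge1/\varphi(\delta\sqrt N)$, which exceeds $\kappa\sqrt N$ for large $N$.
\end{proof}

Let $V_N(C)$ be the infimum of the $V$ for which $(C,V)$ is attainable, and define $C_N(V)$ in the same way.

\begin{corollary}\label{rates}
Let the market be deep, with $\kappa>0$, and let $N\to\infty$.
\begin{enumerate}
\item For each fixed $z$, $V_N(\kappa\sqrt NF(z))\sim\kappa\sqrt NF(-z)$.
\item If $a_N\to\infty$ and $a_N=o(\sqrt N)$, then
\[
C_N(a_N)\sim V_N(a_N)\sim\kappa\sqrt{N\log(N/a_N^2)}.
\]
\item There is $c>0$ such that $C_N(0)\ge cN$ and $V_N(0)\ge cN$ for all large $N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part 1 follows from Theorem \ref{main} and the continuity, homogeneity, and strict monotonicity of $\Sigma$. For part 2, let $\Sigma=(1\pm\eps)\kappa\sqrt N$ and solve $\Sigma F(-z)=a_N$. Then $z\to\infty$. Since $-\log F(-z)\sim z^2/2$ and $F(z)\sim z$, the other coordinate is $\Sigma F(z)\sim\Sigma\sqrt{\log(N/a_N^2)}$. Now let $\eps\to0$. For part 3, take $z=\pm\delta\sqrt N$ in Proposition \ref{lower} and use $\varphi(z)\ge|z|\Phi(-|z|)$.
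\end{proof}

\begin{corollary}
Consider market (\ref{ohashi}) with $0<\lambda<2\mu$ and $\beta>0$, under Assumption \ref{A}. If $\lambda(1+2\beta\mu)>2\mu$, then part 1 of Theorem \ref{main} applies. If $\lambda(1+2\beta\mu)<2\mu$, then part 3 of Theorem \ref{main} and Corollary \ref{rates} apply. In both cases, no fixed capital holds the speculator's expected profit to $O(\sqrt N)$.
\end{corollary}

\section{Concluding remarks}

Controllability of a market does not imply that control is affordable. Under Assumption \ref{A}, capital and manipulation profit can both be negligible per period when long-run depth exceeds half of immediate depth, and they cannot when it falls short. This is the condition $\lambda\le2\mu$ of Ohashi's benchmark, with $\lambda$ replaced by $1/s_\infty$. In his market this equals $\lambda/(1-\beta\lambda)$, the permanent impact after amplification by momentum traders. In a deep market, an asymptotically efficient controller intervenes more after gains and less after losses, as the holder of a delta hedge does.

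Several cases remain open. I have not treated the boundary $s_\infty=s_0/2$, the parameters excluded by Assumption \ref{A}, or unbounded noise. The lower bounds assume a public deterministic control and a speculator large enough to offset it. They do not cover secret randomized intervention or a crowd that cannot coordinate, although the upper bounds apply to the total profit of any crowd. Finally, the controller commits to its rule, and the profit bound against a speculator who can breach the price limit relies on intervention outside the budget after the breach.

\appendix
\section*{Appendix}

\section{Hedging with a delay}

Let $f(x,t)=\sqrt t\,F(x/\sqrt t)$. Then $f\ge x^+$, $f(x,t)-x=f(-x,t)$, $f_x=\Phi(x/\sqrt t)$, and $f_t=f_{xx}/2$.

\begin{lemma}\label{hedge}
Fix $a,G>0$. Let $n\le N$, let $g_1,\dots,g_n$ be any numbers in $[-G,G]$, and define $x_k,t_k,\theta_k$ by Eq.\,(\ref{delta}). If $t_k\ge aN$ for $0\le k\le n$, then
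\[
\sum_{k\le n}\theta_kg_k\ge-f(x_0,t_0)-c,\qquad \sum_{k\le n}(1-\theta_k)g_k\le f(-x_0,t_0)+c,
\]
where $c$ depends only on $a$ and $G$.
\end{lemma}

\begin{proof}
On $\{t\ge aN\}$, the derivatives $f_{xxx}$, $f_{xt}$, and $f_{tt}$ are $O(1/N)$ uniformly. With derivatives evaluated at $(x_{k-1},t_{k-1})$, Taylor's formula gives
\begin{align*}
f(x_k,t_k)-f(x_{k-1},t_{k-1})
&=f_xg_k+\tfrac12f_{xx}g_k^2-f_t\,(g_k^2+2g_kg_{k-1})+O(1/N)\\
&=(f_x-f_{xx}g_{k-1})g_k+O(1/N)=\theta_kg_k+O(1/N).
\end{align*}
Hence $\sum_{k\le n}\theta_kg_k\ge x_n^+-f(x_0,t_0)-c$. The first claim follows from $x_n^+\ge0$. The second follows from $x_n^+\ge x_0+\sum_{k\le n}g_k$.
\end{proof}

\section{Price processes that allow a round trip}

For $1\le j<n\le N$, define
\[
\nu_j=\frac{1-\mu s_{N-j}}{s_{N-j-1}},\qquad h_{n,j}=\mu s_{n-j}+\nu_js_{n-j-1}-1.
\]
Then $|\nu_j|\le\bar\nu$ and $h_{N,j}=0$. Moreover, $\nu_j\to1/s_\infty-\mu$ as $N-j\to\infty$. Set $\nu_0=\nu_N=0$. For a predictable process $d$, consider the price changes
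\begin{equation}\label{target}
r_n=\mu\tilde e_n+\nu_{n-1}\tilde e_{n-1},\qquad \tilde e_n=\eta_n+d_n.
\end{equation}
The process $J$ of Lemma \ref{implement} is then
\begin{equation}\label{J}
J_n=\sum_{j\le n}d_j+\sum_{j<n}h_{n,j}\tilde e_j.
\end{equation}
In particular, $J_N=\sum_{j\le N}d_j$.

\section{Proofs of the Propositions}

\subsection{Proof of Proposition \ref{upper}}\label{pfupper}

The positive constants $c,c'$ may change from line to line. They depend on $\eps$ and the model, but not on $N$, $C$, $V$, or the strategy.

\medskip\noindent\textit{Step 1: the control.}
Let $m\in\{0,\dots,N\}$ be the largest integer with $|r_k|\le B$ for all $k\le m$. Put $\bar e=\max\{1,B/(\mu-|\nu|)\}$ and $G=B\bar e\|h\|$. By Eq.\,(\ref{e}),
\[
|e_n|\le\bar e\quad(n\le m),\qquad |A_n|\le\bar e\|h\|\quad(n\le m+1),\qquad |g_n|\le G\quad(n\le m-1).
\]
Take $(\Sigma,z)$ from Eq.\,(\ref{implied}), and start rule (\ref{delta}) at $(x_0,t_0)=(\Sigma z,\Sigma^2)$. Then $f(x_0,t_0)=C$ and $f(-x_0,t_0)=V$. Let $\tau$ be the first $n$ with $t_n<\eps\kappa^2N$, or $\infty$ if there is none. Use the rule for $n\le\tau+1$. From $n=\tau+2$ onward, apply it afresh to the sequence $g_{\tau+2},g_{\tau+3},\dots$, starting at
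\[
(x_0',t_0')=\big(-N^{2/3},\,(3G^2+1)N\big).
\]
There are two exceptions. If $n\ge m+2$, set $\theta_n=1$. If $n=N\le m+1$, set $\theta_N=0$. Each $\theta_n$ depends only on $r_1,\dots,r_{n-1}$, so $I_n=\theta_nA_n$ is a control.

\medskip\noindent\textit{Step 2: the budget.}
Consider the indices $n\le m-1$. The first clock stays above $\eps\kappa^2N-6G^2$ through $\tau+1$, and the second stays above $N$. For large $N$, we have $f(x_0',t_0')\le1$ and so $f(-x_0',t_0')\le N^{2/3}+1$. Applying Lemma \ref{hedge} to each stage gives
\begin{equation}\label{path}
\sum_{n<m}\theta_ng_n\ge-C-c,\qquad \sum_{n<m}(1-\theta_n)g_n\le V+c+N^{2/3}\mathbf 1_{\{\tau<m\}}.
\end{equation}
On a normal path, $m=N$ and $I_N=0$. Hence the control is financed by $C+c$.

\medskip\noindent\textit{Step 3: the speculator's profit.}
Apply Lemma \ref{account}. The terms $(A_n-I_n)r_{n+1}$ vanish for $n\ge m+2$. Those with $n\in\{m,m+1\}$ are at most $c(1+\sqrt D)$, because $|e_k|\le1+\sqrt D$ for all $k$. Also, $Y_N=I_N-A_N$ is zero if $N\ge m+2$ and is bounded by $\bar e\|h\|$ otherwise. Since $c\sqrt D-\gamma D/2$ is bounded above, Eq.\,(\ref{path}) yields
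\begin{equation}\label{almost}
\E\Pi\le V+c+\E\big[N^{2/3}\mathbf 1_{\{\tau<m\}}-\gamma D/2\big].
\end{equation}

Regard $\Psi_n(e)=\sum_{k\le n}(g_k^2+2g_kg_{k-1})$ as a polynomial in $e_1,\dots,e_{n+1}$. Because $\|h\|<\infty$, each of its partial derivatives is bounded by $c$ on the cube $|e_j|\le\bar e$. Thus, for $n<m$,
\[
|\Psi_n(e)-\Psi_n(\eta)|\le c\sum_j|d_j|\le c\sqrt{ND}.
\]
By Eq.\,(\ref{clockmean}), $\max_{n<N}\E\Psi_n(\eta)\le\kappa^2N+o(N)$. McDiarmid's (1989) inequality states that a function of $N$ independent variables, each of which can change it by at most $c$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(Nc^2))$. Hence the event
\[
\Omega_0=\Big\{\max_{n<N}\Psi_n(\eta)>(1+\eps)\kappa^2N\Big\}
\]
has probability at most $Ne^{-c'N}$.

If $\tau<m$, then $\Psi_\tau(e)>(1+2\eps)\kappa^2N$. Outside $\Omega_0$ this forces $D\ge c'N$, so that $\gamma D/2\ge N^{2/3}$ for large $N$. The expectation in Eq.\,(\ref{almost}) is therefore at most $N^{2/3}\Pb(\Omega_0)\le1$. \hfill$\blacksquare$

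\subsection{Proof of Proposition \ref{lower}}\label{pflower}

It suffices to take $\eps<1/4$ and prove the bound with $(1-2\eps)^4$ in place of $1-\eps$.

\medskip\noindent\textit{Step 1: preliminaries.}
Finitely supported sequences with sum zero are dense in $\ell^2$. Choose $K$ and $w_1,\dots,w_K$ such that
\[
\sum_kw_k=0,\qquad \sum_kw_k^2=1,\qquad \sigma^2\sum_kw_k\alpha_k\ge(1-\eps)\kappa,
\]
and set $w_k=0$ for other $k$. Choose an integer $M\ge K/\eps$. Put $M'=M-K$, $H=\lfloor N/M\rfloor$, and $H'=\lfloor(1-\eps)H\rfloor$. The constants in $O(\cdot)$ depend only on $\eps$, $w$, $M$, and the model. I choose $\delta$ small and then $N$ large, with $N\ge\delta^{-2}$.

Let $\psi=\varphi/\Phi$. The standard Mills-ratio bound gives $0<\psi(z)\le1+|z|$, and so $|(\log\psi)'(z)|=|z+\psi(z)|\le1+2|z|$. The map $z\mapsto L=1/\Phi(z)$ is a bijection from $\mathbb R$ onto $(1,\infty)$, with $d\log L/dz=-\psi(z)$. Define $U(L)=\psi(z)$. Differentiation gives $U'(L)=F(z)$ and\footnote{This is a form of the differential equation of the Gaussian isoperimetric function used by Bobkov (1997). The change of measure in Step 6 is the minimal martingale measure of F\"ollmer and Schweizer (1991).}
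\begin{equation}\label{ode}
L^2\,U(L)\,U''(L)=-1.
\end{equation}

\noindent\textit{Step 2: the strategy.}
Fix $z_0$ with $|z_0|\le\delta\sqrt N$, and put $L_0=1/\Phi(z_0)$. For $l=0,\dots,H'-1$, block $l$ consists of periods $lM+1,\dots,lM+M$. Let $\E_l$ denote expectation given $\eta_1,\dots,\eta_{lM}$. Given $L_l=1/\Phi(z_l)$, set
\[
\vartheta_l=\frac{\psi(z_l)}{\sqrt{M'(H-l)}}\,\mathbf 1_{\{|z_l|\le2\delta\sqrt N\}},\qquad
d_{lM+i}=\vartheta_l\sum_{j=1}^{M'}w_{i-j}\,\eta_{lM+j}\quad(1\le i\le M),
\]
and
\[
L_{l+1}=L_l(1+\Xi_l),\qquad 1+\Xi_l=\prod_{n\text{ in block }l}\Big(1-\frac{d_n\eta_n}{\sigma^2}\Big).
\]
After the last block, set $d_n=0$. The process $d$ is predictable and sums to zero over each block. Since $H-l\ge\eps H$, both $\vartheta_l$ and $d_n$ are $O(\delta)$. In particular, every factor in the product is positive.

For $z_{l+1}$ to be defined, we need $L_{l+1}>1$. This is clear if $\vartheta_l=0$. Otherwise $|\log(1+\Xi_l)|\le c_0\psi(z_l)/\sqrt N$, with $c_0$ independent of small $\delta$. On the interval $|z-z_l|\le2c_0/\sqrt N$, the bound on $(\log\psi)'$ gives $\psi(z)=(1+O(\delta))\psi(z_l)\ge\psi(z_l)/2$. On that interval, $\log L$ therefore takes every value within $c_0\psi(z_l)/\sqrt N$ of $\log L_l$. Hence $L_{l+1}>1$, and
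\begin{equation}\label{slow}
U(L)=(1+O(\delta))\,U(L_l)\quad\text{for all $L$ between $L_l$ and $L_{l+1}$}.
\end{equation}

Define $r$ by Eq.\,(\ref{target}). Its paths are normal for small $\delta$, by Assumption \ref{A}-4, and $J_N=0$. Thus Lemma \ref{implement} applies to any control that attains $(C,V)$, and
\begin{equation}\label{split}
V\ge\E\sum_{n=1}^{N-1}J_nr_{n+1}-\E W.
\end{equation}

\noindent\textit{Step 3: the gain in one block.}
The process $\hat J_n=\mu J_{n-1}+\nu_nJ_n$ is predictable, so
\[
\E\sum_{n=1}^{N-1}J_nr_{n+1}=\E\sum_{n=1}^N\hat J_n\tilde e_n=\E\sum_{n=1}^N\hat J_nd_n.
\]
All blocks end by period $(1-\eps)N$. Hence $\nu_j=\nu+o(1)$ uniformly over the blocks as $N\to\infty$. By Eq.\,(\ref{J}),
\[
\hat J_{lM+i}=\chi_{l,i}+\sum_{j=1}^{i-1}(\alpha_{i-j}+o(1))\,\eta_{lM+j}+O(\vartheta_l),
\]
where $\chi_{l,i}$ is known at the start of the block. Since $\E_ld_{lM+i}=0$, we obtain
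\begin{equation}\label{block}
\E_l\sum_{n\text{ in block }l}\hat J_nd_n=\vartheta_l\Big(M'\sigma^2\sum_kw_k\alpha_k+o(1)+O(\delta)\Big)\ge(1-2\eps)\kappa M'\vartheta_l.
\end{equation}

\noindent\textit{Step 4: the mean of $\vartheta_l$.}
We have $\E_l\Xi_l=0$ and $\Xi_l=-\sigma^{-2}\sum_nd_n\eta_n+O(\vartheta_l^2)$, where the sum is over block $l$. Since $\E_l\sum_nd_n^2=\sigma^2M'\vartheta_l^2$, it follows that $\E_l\Xi_l^2=(1+O(\delta))M'\vartheta_l^2$. Taylor's formula, with Eqs.\,(\ref{ode}) and (\ref{slow}), gives
\[
\E_lU(L_{l+1})=U(L_l)-\frac{(1+O(\delta))M'\vartheta_l^2}{2U(L_l)}\ge U(L_l)\Big(1-\frac{1+c_1\delta}{2(H-l)}\Big)
\]
for a constant $c_1$. Iterate this inequality and use $(H-l)/H\ge\eps$. For small $\delta$ and large $N$,
\[
\E\psi(z_l)\ge(1-o(1))\,\psi(z_0)\Big(\frac{H-l}{H}\Big)^{(1+c_1\delta)/2}\ge(1-\eps)\,\psi(z_0)\sqrt{\frac{H-l}{H}}.
\]
Moreover, $\psi(z_l)=L_l\varphi(z_l)$ and $\E L_l=L_0$. Therefore
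\[
\E\big[\psi(z_l);\,|z_l|>2\delta\sqrt N\big]\le L_0\,\varphi(2\delta\sqrt N)\le\psi(z_0)\,e^{-3\delta^2N/2}.
\]
Subtracting gives $\E\vartheta_l\ge(1-2\eps)\psi(z_0)/\sqrt{M'H}$ for large $N$, uniformly in $l$ and $z_0$.

\medskip\noindent\textit{Step 5: the total gain.}
For large $N$, we have $H'\ge(1-2\eps)H$ and $\sqrt{M'H}\ge(1-2\eps)\sqrt N$. Summing Eq.\,(\ref{block}) over the blocks gives
\[
\E\sum_{n=1}^{N-1}J_nr_{n+1}\ge(1-2\eps)^4\kappa\sqrt N\,\psi(z_0).
\]

\noindent\textit{Step 6: the controller's share.}
Let $\mathbf Q$ be the probability measure with density $L_{H'}/L_0=\prod_n(1-d_n\eta_n/\sigma^2)$. Given $\eta_1,\dots,\eta_{n-1}$, the mean of $(1-d_n\eta_n/\sigma^2)(\eta_n+d_n)$ is zero. So $\tilde e$ is a martingale difference sequence under $\mathbf Q$. As $I$ is predictable and $r_{n+1}=\mu\tilde e_{n+1}+\nu_n\tilde e_n$, we have $\E_{\mathbf Q}W=0$. Since $C+W\ge0$ and $L_{H'}>1$,
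\[
C+\E W\le\E[L_{H'}(C+W)]=L_0C.
\]
That is, $\E W\le C\Phi(-z_0)/\Phi(z_0)$. Insert this bound and Step 5 into Eq.\,(\ref{split}), and multiply by $\Phi(z_0)$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{shallow}}\label{pfshallow}

Fix a control that attains $(C,V)$, and choose $a>0$ with $\mu+\bar\nu+4a\le B$. Let $\omega_1,\omega_2,\dots$ be independent of each other and of the noise, each equal to $\pm a$ with probability $1/2$. Let $R$ be the event that $\omega_1+\dots+\omega_n=0$ for some $n\in[N/4,N/2]$. Let $\tau$ be the first such $n$ on $R$, and let $\tau=\lfloor N/2\rfloor$ otherwise. The last zero of a simple random walk before time $n$, divided by $n$, converges to the arcsine law (Feller, 1968, Section III.4). Hence $\Pb(R)\to1/2$.

Put $\bar\omega_n=\omega_n\mathbf 1_{\{n\le\tau\}}$ and
\[
\zeta_n=\frac{2s_\infty}{s_{N-n}+s_{N-n-1}}\,\bar\omega_n\quad(1\le n\le N/2),\qquad v_n=\zeta_n+\zeta_{n-1},
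\]
with $\zeta_n=0$ for other $n$. By Assumption \ref{A}, this is well defined for large $N$, and $\sum_n|\zeta_n-\bar\omega_n|=o(1)$ uniformly. Consider
\[
r_n=\mu\eta_n+\nu_{n-1}\eta_{n-1}+v_n.
\]
Every such path is normal, so $W\ge-C$ whether or not $R$ occurs. Given $(\eta_k,\omega_k)_{k<n}$, the mean of $r_{n+1}$ is zero. Hence $\E W=0$, and
\begin{equation}\label{share}
\E[W;R]=-\E[W;R^c]\le C.
\end{equation}

By Eq.\,(\ref{J}) with $d=0$, we have $J_n=\sum_{j<n}h_{n,j}\eta_j+\sum_{k\ge0}s_kv_{n-k}$. In particular, $J_N=2s_\infty\sum_n\bar\omega_n$, which vanishes on $R$. Each fixed $\omega\in R$ therefore defines a strategy by Lemma \ref{implement}. The terms of $\sum_nJ_nr_{n+1}$ that contain noise have mean zero, so
\[
V\ge\Gamma-\E[W\mid\omega]\quad\text{on }R,\qquad\text{where }\ \Gamma=\sum_n\sum_{k\ge0}s_kv_{n-k}v_{n+1}.
\]
Together with Eq.\,(\ref{share}), this gives $C+V\ge\E[\Gamma;R]$.

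It remains to evaluate $\Gamma$. Write
\[
\Gamma=\frac{s_\infty}{2}\Big(\sum_nv_n\Big)^2-\frac{s_\infty}{2}\sum_nv_n^2+\sum_n\sum_{k\ge0}(s_k-s_\infty)v_{n-k}v_{n+1}.
\]
On $R$, the first term is $o(1)$. By Assumption \ref{A}-2, the other two terms have bounded partial derivatives in each $\zeta_j$. Replacing $\zeta$ by $\bar\omega$ in them therefore changes $\Gamma$ by $o(1)$. After this replacement, the coefficient of $\bar\omega_n^2$ is $-s_\infty+(s_0-s_\infty)$. The remaining terms have the form $\sum_n\bar\omega_nb_n$, where $b_n$ is a uniformly bounded function of $\omega_1,\dots,\omega_{n-1}$. This sum is a martingale with $L^2$ norm $O(\sqrt N)$. Since $\sum_n\bar\omega_n^2=a^2\tau\ge a^2N/4$, we conclude that
\[
C+V\ge(s_0-2s_\infty)\frac{a^2N}{4}\,\Pb(R)-O(\sqrt N).
\]
In a shallow market, $s_0-2s_\infty>0$, and the claim follows. \hfill$\blacksquare$

\section*{References}
\begin{enumerate}
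\item Andoni, A., and Panigrahy, R., 2013. A differential equations approach to optimizing regret trade-offs. arXiv:1305.1359.
\item Bick, A., 1995. Quadratic-variation-based dynamic strategies. Manag. Sci. 41, 722--732.
\item Bobkov, S.\,G., 1997. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. Ann. Probab. 25, 206--214.
\item Cover, T.\,M., 1965. Behavior of sequential predictors of binary sequences. Transactions of the Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes.
\item De Long, J.\,B., Shleifer, A., Summers, L.\,H., and Waldmann, R.\,J., 1990. Positive feedback investment strategies and destabilizing rational speculation. J. Finance 45, 379--395.
\item DeMarzo, P., Kremer, I., and Mansour, Y., 2006. Online trading algorithms and robust option pricing. Proceedings of the 38th ACM Symposium on Theory of Computing.
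\item Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J., 2008. Regret to the best vs.\ regret to the average. Mach. Learn. 72, 21--37.
\item Feller, W., 1968. \textit{An Introduction to Probability Theory and Its Applications}, Vol.~I, 3rd ed. Wiley, New York.
\item F\"ollmer, H., and Schweizer, M., 1991. Hedging of contingent claims under incomplete information. In \textit{Applied Stochastic Analysis}. Gordon and Breach, 389--414.
\item Gatheral, J., 2010. No-dynamic-arbitrage and market impact. Quant. Finance 10, 749--759.
\item Hart, O.\,D., 1977. On the profitability of speculation. Q. J. Econ. 91, 579--597.
\item Huberman, G., and Stanzl, W., 2004. Price manipulation and quasi-arbitrage. Econometrica 72, 1247--1275.
\item Jarrow, R.\,A., 1992. Market manipulation, bubbles, corners, and short squeezes. J. Financ. Quant. Anal. 27, 311--336.
\item Kapralov, M., and Panigrahy, R., 2011. Prediction strategies without loss. Advances in Neural Information Processing Systems 24.
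\item Koolen, W.\,M., 2013. The Pareto regret frontier. Advances in Neural Information Processing Systems 26, 863--871.
\item Kyle, A., 1985. Continuous auctions and insider trading. Econometrica 53, 1315--1335.
\item Lee, M., 2026. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447.
\item McDiarmid, C., 1989. On the method of bounded differences. In \textit{Surveys in Combinatorics}. Cambridge University Press, 148--188.
\item Neuman, E., and Schied, A., 2018. Protecting pegged currency markets from speculative investors. arXiv:1801.07784.
\item Neuman, E., Schied, A., Weng, C., and Xue, X., 2020. A central bank strategy for defending a currency peg. arXiv:2008.00470.
\item Ohashi, Y., 2022. A model of financial market control. arXiv:2205.01260.
\end{enumerate}

\end{document}
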